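# The essential spectrum and the optimal cost of the general iterative method for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a bounded self-adjoint operator on an infinite-dimensional real Hilbert space, and let $\bar\gamma>0$ and $\gamma_e$ be the minima of its spectrum and of its essential spectrum. Let $f$ be a contraction with coefficient $\alpha$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$. Consider the variational inequality for $A-\gamma f$ over $\mathrm{Fix}(T)$, where $T$ is nonexpansive and has a fixed point within distance $D$ of the zero of $A-\gamma f$. We count the evaluations of $T$ needed, in the worst case over $f$ and $T$, to reach residual at most $\delta$ and regularized gap at most $\varepsilon$. As $\delta+\varepsilon\to0$, the least number for deterministic methods is shown to be asymptotic to
$$\frac{\|A\|+\gamma\alpha}{\gamma_e-\gamma\alpha}\cdot\frac{D}{2\delta}\log\frac1{\delta+\varepsilon}.$$
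The Marino–Xu iteration, started at that zero with the best steps in $[0,\|A\|^{-1}]$, obeys the same law with $\bar\gamma$ in place of $\gamma_e$. It is therefore asymptotically optimal exactly when $\bar\gamma=\gamma_e$.

*Keywords:* Nonexpansive mapping; Variational inequality; Oracle complexity; Essential spectrum; Ellipsoid method

## 1. Introduction

A standard way to single out a fixed point of a nonexpansive mapping $T$ on a real Hilbert space $H$ is to solve
$$\min_{x\in \mathrm{Fix}(T)}\ \tfrac12\langle Ax,x\rangle-\langle x,b\rangle, \tag{1}$$
where $A$ is bounded and self-adjoint and the minimum $\bar\gamma$ of its spectrum is positive; see [14,15]. Marino and Xu [6] merged this problem with the viscosity method of Moudafi [7]. For a contraction $f$ with coefficient $\alpha$ and a number $\gamma>0$ with $\gamma\alpha<\bar\gamma$, they studied the iteration
$$x_{n+1}=(I-\alpha_nA)Tx_n+\alpha_n\gamma f(x_n). \tag{2}$$
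They showed that, for suitable steps $\alpha_n$, it converges in norm to the solution $\tilde x\in\mathrm{Fix}(T)$ of
$$\langle F\tilde x,\tilde x-z\rangle\le0\quad(z\in\mathrm{Fix}(T)),\qquad F:=A-\gamma f. \tag{3}$$
Problem (1) is the case $\alpha=0$, $\gamma f\equiv b$. We ask how many evaluations of $T$ can be saved by replacing (2) with any other deterministic method.

Put $\mu=\bar\gamma-\gamma\alpha$. We measure the violation of (3) by Fukushima's regularized gap [3],
$$\mathrm{Gap}(x)=\sup_{z\in\mathrm{Fix}(T)}\Big\{\langle Fx,x-z\rangle-\frac\mu2\|x-z\|^2\Big\}.$$
For $\delta>0$ and $\varepsilon\ge0$, call $x$ a *$(\delta,\varepsilon)$-solution* if
$$\|x-Tx\|\le\delta\quad\text{and}\quad\mathrm{Gap}(x)\le\varepsilon .$$
When $F$ is the gradient of a function $\varphi$, the second condition implies $\varphi(x)\le\varphi(\tilde x)+\varepsilon$. This is the one-sided criterion customary in bilevel optimization [16], and our lower bounds use only this weaker condition.

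The residual alone is well understood. Sabach and Shtern [12] obtained the rate $O(1/n)$ for the viscosity method. Lieder [5] found the exact bound for Halpern's iteration, and Park and Ryu [10] proved it optimal among deterministic methods. This gives a lower bound of order $1/\delta$ for our problem.

Less is known when both levels are measured. For strongly monotone upper levels, Samadi and Yousefian [13] obtained an upper-level error $O(n^{-p})$, for any $p\ge1$, together with a lower-level error $O(1/n)$, up to logarithms and in terms of dual gap functions. Recent residual rates for monotone upper levels are given in [2]. For convex bilevel minimization, the upper and lower bounds of [16] agree up to logarithms. To our knowledge, no earlier result determines the exact order or the leading constant for (3), or their dependence on the individual operator $A$.

Assume that $\dim H=\infty$, and let $\gamma_e\ge\bar\gamma$ be the minimum of the essential spectrum of $A$. Let $u$ be the zero of $F$. Call $T$ *admissible* if it is nonexpansive on $H$ and has a fixed point within a given distance $D>0$ of $u$. In Section 3 we determine two costs, in the worst case over $f$ and admissible $T$, as $\delta+\varepsilon\to0$. For the iteration (2) with $x_0=u$ and the best steps in $[0,\|A\|^{-1}]$, the cost of a $(\delta,\varepsilon)$-solution is
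$$N_{\rm MX}(\delta,\varepsilon)\sim\frac{\|A\|+\gamma\alpha}{\bar\gamma-\gamma\alpha}\cdot\frac D{2\delta}\log\frac1{\delta+\varepsilon}. \tag{4}$$
For the best deterministic method it is
$$N(\delta,\varepsilon)\sim\frac{\|A\|+\gamma\alpha}{\gamma_e-\gamma\alpha}\cdot\frac D{2\delta}\log\frac1{\delta+\varepsilon}. \tag{5}$$
Thus (2) can be improved by exactly the factor $(\gamma_e-\gamma\alpha)/(\bar\gamma-\gamma\alpha)$, which can be arbitrarily large. The two ends of the spectrum behave differently. Eigenvalues below the essential spectrum do not affect (5), while a single eigenvalue above it counts in full.

The conjugate gradient method is known to be insensitive to a few outlying eigenvalues [1]. That argument rests on polynomials in $A$. It is unavailable here, since $T$ may be nonsmooth and may mix the spectral subspaces of $A$. We attain (5) by interleaving contraction steps with occasional ellipsoid cuts.

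Several ingredients are borrowed. Ellipsoid cuts and resisting oracles go back to [8], and ellipsoid and subgradient steps were combined in finite dimensions in [11]. Log-determinant potentials are familiar from [4]. Our example for (5) builds on the shift of [10] and the geometrically decaying solution of [9].

## 2. Preliminaries

Fix $A$, $\gamma$, $D$ and $\alpha\in[0,1)$ as above, and write
$$q=\gamma\alpha,\quad \mu=\bar\gamma-q,\quad \lambda=\gamma_e-q,\quad L=\|A\|+q,\quad \kappa=L/\mu,\quad B=A-qI.$$
We quote two known results and then prove two elementary lemmas.

**Lemma 2.1** [6]. *For $0<a\le\|A\|^{-1}$, the mapping $S_ax=(I-aA)Tx+a\gamma f(x)$ is a contraction with coefficient $1-\mu a$.*

**Lemma 2.2** [5]. *Let $U:H\to H$ be nonexpansive with a fixed point $z$, and let $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}Uy_k$. Then $\|y_k-Uy_k\|\le2\|y_0-z\|/(k+1)$.*

**Lemma 2.3.** *For $x,y\in H$ and $\Delta=x-y$,*

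(i) $\langle(I-T)x-(I-T)y,\Delta\rangle\ge\frac12\|(I-T)x-(I-T)y\|^2$;

(ii) $\langle Fx-Fy,\Delta\rangle\ge\langle B\Delta,\Delta\rangle\ge\mu\|\Delta\|^2$;

(iii) $\|Fx-Fy\|^2\le L\langle Fx-Fy,\Delta\rangle$.

**Proof.** Part (i) restates $\|Tx-Ty\|^2\le\|\Delta\|^2$, and (ii) follows from the Cauchy–Schwarz inequality. Since $\|A-\frac L2I\|\le\frac L2-q$, we have $\|Fx-Fy-\frac L2\Delta\|\le\frac L2\|\Delta\|$. Squaring gives (iii). □

**Lemma 2.4.**

(i) *For $t>0$ and $x\in H$,*
$$\mathrm{Gap}(x)\le\frac{\|x-Tx+tFx\|^2}{2\mu t^2}-\frac{\|x-Tx\|^2}{2t}.$$

(ii) *If $F=\nabla\varphi$, then $\varphi(x)-\varphi(p)\le\mathrm{Gap}(x)$ for all $p\in\mathrm{Fix}(T)$.*

(iii) *Let $f$ be linear and self-adjoint, and let $\varphi(x)=\frac12\langle Fx,x\rangle$. Suppose that $\delta+\varepsilon\le1$, $\|p\|\le D$, $\varphi(x)\le\varphi(p)+\varepsilon$ and $\|x'-x\|\le\delta$. Then $\|x'\|\le C$ and $\varphi(x')\le\varphi(p)+C(\delta+\varepsilon)$, where $C$ depends only on $\mu,L,D$.*

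**Proof.** For $z\in\mathrm{Fix}(T)$, Lemma 2.3(i) gives
$$t\langle Fx,x-z\rangle\le\|x-Tx+tFx\|\,\|x-z\|-\tfrac12\|x-Tx\|^2.$$
Divide by $t$, subtract $\frac\mu2\|x-z\|^2$ and maximize over $\|x-z\|$ to get (i). Part (ii) follows from the $\mu$-strong convexity of $\varphi$. For (iii), note that $\mu\|x\|^2\le LD^2+2$ and that $\varphi$ is $Lr$-Lipschitz on the ball of radius $r$ about $0$. □

Observe that a $(\delta,\varepsilon)$-solution $x$ satisfies $\frac\mu2\|x-\tilde x\|^2\le\varepsilon+\langle F\tilde x,\tilde x-x\rangle$. By (3) and the demiclosedness of $I-T$, such solutions converge in norm to $\tilde x$ as $\delta+\varepsilon\to0$, for each fixed $T$ and $f$.

We use two standard facts about $\gamma_e$. The spectral subspace of $A$ for any open interval containing $\gamma_e$ is infinite-dimensional, and that for $(-\infty,a)$ is finite-dimensional if $a<\gamma_e$. We also use the determinant of operators of the form identity plus finite rank. It is multiplicative, and $\det(I+x\otimes y)=1+\langle x,y\rangle$, where $(x\otimes y)z=\langle y,z\rangle x$.

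**Notation.** $P_K$ is the metric projection onto a closed convex set $K$, and $\Lambda=\log\frac1{\delta+\varepsilon}$. The proofs involve an auxiliary number $\eta\in(0,\frac12)$. Constants $C,C_1,\dots$, implied constants, and the meaning of "$\delta+\varepsilon$ is small" depend only on $A,\gamma,\alpha,D,\eta$.

## 3. The optimal cost

A *deterministic method* chooses each point at which $T$ is evaluated, and finally its output, as an arbitrary function of $A,f,\gamma,D,\delta,\varepsilon$ and the earlier values of $T$. Only evaluations of $T$ are counted.

Let $N(\delta,\varepsilon)$ be the least $n$ with the following property: for every contraction $f$ with coefficient $\alpha$, some deterministic method returns a $(\delta,\varepsilon)$-solution for every admissible $T$ after at most $n$ evaluations.

Let $N_{\rm MX}(\delta,\varepsilon)$ be the least $n$ with the following property: for every such $f$ and every admissible $T$, there are steps in $[0,\|A\|^{-1}]$ for which one of the iterates $x_0=u,x_1,\dots,x_n$ of (2) is a $(\delta,\varepsilon)$-solution. The steps may depend on $T$, although our upper bound does not use this freedom.

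Both upper bounds rely on the same test. Put
$$t=\frac{(1-\eta)\delta}{LD},\qquad\theta=\Big(\frac{\mu t}4+\frac{2\varepsilon}{\mu\kappa^2D^2}\Big)^{1/2},\qquad M=I-T+tF. \tag{6}$$
Then $\log(1/\theta)=\Lambda/2+O(1)$. The operator $M$ is Lipschitz and $\mu t$-strongly monotone, so it has a unique zero $z_t$. Let $R=\|z_t-u\|$.

**Proposition 3.1.** *Let $T$ be admissible.*

(i) $\mu R\le\|Fz_t\|\le L\min\{R,D\}$.

(ii) *If $\delta+\varepsilon$ is small, every $x$ with $\|Mx\|\le\theta\mu tR$ is a $(\delta,\varepsilon)$-solution.*

**Proof.** (i) Since $Fu=0$, we have $\mu R\le\|Fz_t\|\le LR$. Take $p\in\mathrm{Fix}(T)$ with $\|p-u\|\le D$. As $tFz_t=-(I-T)z_t$, Lemma 2.3(i) gives $\langle Fz_t,z_t-p\rangle\le0$. By Lemma 2.3(iii),
$$\|Fz_t\|^2\le L\langle Fz_t,z_t-u\rangle\le L\langle Fz_t,p-u\rangle\le LD\|Fz_t\|.$$

(ii) We may assume $2\kappa\theta\le\eta$. Strong monotonicity gives $\|x-z_t\|\le\theta R$, so
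$$\|x-Tx+tFz_t\|\le\|Mx\|+tL\|x-z_t\|\le2\kappa\theta\mu tR\le\eta t\|Fz_t\|.$$
Consequently $\mu tR/2\le\|x-Tx\|\le(1+\eta)tLD\le\delta$. By (i), $R\le\kappa D$, and Lemma 2.4(i) yields
$$\mathrm{Gap}(x)\le\frac{\mu R^2}2\Big(\theta^2-\frac{\mu t}4\Big)\le\varepsilon.\qquad\square$$

We first determine the cost of the iteration (2).

**Theorem 3.2.** *As $\delta+\varepsilon\to0$,*
$$N_{\rm MX}(\delta,\varepsilon)\sim\frac L\mu\cdot\frac{D\Lambda}{2\delta}.$$
*The upper bound is attained by steps that do not depend on $f$ or $T$.*

**Proof.** *Upper bound.* With $t$ as in (6), take $x_0=u$ and
$$\alpha_k=\max\Big\{t,\frac2{2L+\mu k}\Big\}.$$
For small $\delta$ we have $\alpha_0=1/L$ and $0\le1/\alpha_k-1/\alpha_{k-1}\le\mu/2$.

Write $S_ax=Tx-aw(x)$, where $w=AT-\gamma f$ is $L$-Lipschitz. From $Tz_t=z_t+tFz_t$ we get $w(z_t)=(I+tA)Fz_t$. Hence, for $t\le a\le\|A\|^{-1}$,
$$\|S_az_t-z_t\|=\|(a-t)Fz_t+atAFz_t\|\le a\|Fz_t\|\le aLR.$$
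By Lemma 2.1 and induction, $\|x_k-z_t\|\le\kappa R$. Therefore $\|w(x_k)\|\le CR$.

The increments $d_k=\|x_{k+1}-x_k\|$ satisfy $d_0\le2\kappa R$ and
$$d_k\le(1-\mu\alpha_k)d_{k-1}+CR(\alpha_{k-1}-\alpha_k).$$
We treat this recursion as in [12]. The bound on $1/\alpha_k-1/\alpha_{k-1}$ is equivalent to
$$(1-\mu\alpha_k)\alpha_{k-1}+(\alpha_{k-1}-\alpha_k)\le\alpha_k.$$
Induction gives $d_k\le C_1R\alpha_k$, with $C_1=\max\{C,2\kappa L\}$.

For $k\ge m:=\lceil2/(\mu t)\rceil$ we have $\alpha_k=t$. Thus $d_n\le C_1Rt\,e^{-\mu t(n-m)}$ for $n\ge m$. For such $n$,
$$x_n-Tx_n=x_n-x_{n+1}-tw(x_n),\qquad Mx_n=x_n-x_{n+1}+tA(x_n-Tx_n),$$
and so
$$\|Mx_n\|\le C_2Rt\big(e^{-\mu t(n-m)}+t\big).$$
Since $t\le4\theta^2/\mu=o(\theta)$, Proposition 3.1(ii) applies at an index
$$n=\frac{\log(1/\theta)+O(1)}{\mu t}=\frac{\kappa D(\Lambda+O(1))}{2(1-\eta)\delta}.$$
As $\eta$ is arbitrary, the upper bound follows.

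*Lower bound.* Choose a plane $V\subset H$ containing two unit vectors whose Rayleigh quotients are within $\delta$ of $\bar\gamma$ and of $\|A\|$, respectively. The compression of $A$ to $V$ has orthonormal eigenvectors $e,v$ with eigenvalues $a_1\le a_2$ in $[\bar\gamma,\|A\|]$, where $a_1\le\bar\gamma+\delta$ and $a_2\ge\|A\|-\delta$. Put
$$\mu'=a_1-q,\qquad L'=a_2+q,\qquad\kappa'=L'/\mu'.$$
Then $1\le\kappa'\le\kappa$, and $\kappa'\to\kappa$ as $\delta\to0$.

Fix $\eta\le1/(6\kappa)$, let $\sigma=(1+\eta)\delta$, and assume $\sigma\le\eta D$. Take $f=\alpha(e\otimes e-v\otimes v)$, so that $u=0$. For $y=\langle x,e\rangle$ and $s=\langle x,v\rangle$, define
$$Tx=(y+j)e+\min\{D,s+\sigma+j\}\,v,\qquad j=\tfrac12\max\{0,D-y-s-\sigma\}.$$
This mapping projects onto $V$, translates by $\sigma v$, and then projects onto the half-planes $\{y+s\ge D\}$ and $\{s\le D\}$ in turn. It is therefore nonexpansive. It fixes $Dv$, so it is admissible.

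Run (2) from $0$ with any steps in $[0,\|A\|^{-1}]$. Let $(y_k,s_k)$ and $(y_k',s_k')$ be the coordinates of $x_k$ and $Tx_k$ along $e,v$, and put $j_k=y_k'-y_k$. Then
$$y_{k+1}=(1-\alpha_ka_1)y_k'+\alpha_kqy_k,\qquad s_{k+1}=(1-\alpha_ka_2)s_k'-\alpha_kqs_k. \tag{7}$$
By induction $y_k\ge0$, $-D\le s_k\le s_k'\le D$, and
$$|s_{k+1}|\le(1-\mu\alpha_k)D. \tag{8}$$

Suppose that $x_n$ is a $(\delta,\varepsilon)$-solution. Since $s_n'-s_n\le\delta<\sigma$, we must have $s_n'=D$. Apply Lemma 2.4(ii) and (iii) with $p=Dv$ and $x'=Tx_n$. As $\varphi(Tx_n)-\varphi(p)=\frac12\mu'(y_n')^2$, this gives
$$y_n\le y_n'\le C(\delta+\varepsilon)^{1/2}. \tag{9}$$
Thus $y_n'\le\eta D$ when $\delta+\varepsilon$ is small, whereas $y_0'=(D-\sigma)/2>\eta D$.

Let $m<n$ be the last index with $y_m'>\eta D$. For $m<k\le n$,
$$s_k\ge D-\sigma-y_k-2j_k\ge D-\sigma-2y_k'\ge(1-3\eta)D.$$
By (8), it follows that $\alpha_{k-1}\le3\eta/\mu\le1/(2L)$. In particular $y_{m+1}\ge\eta D/2$, and $y_k>0$ for $m<k\le n$.

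For $m<k<n$ put
$$\bar y=(1-\alpha_k\mu')y_k,\qquad\bar s=(1-\alpha_kL')s_k,\qquad r=(1-\alpha_ka_1)j_k\ge0.$$
Then $0<\bar y\le\eta D\le\bar s$, and (7) gives $y_{k+1}=\bar y+r$ and $s_{k+1}\le\bar s+r+\sigma$. Bernoulli's inequality gives $1-\alpha_kL'\le(1-\alpha_k\mu')^{\kappa'}$. Hence
$$\frac{s_{k+1}-\sigma}{y_{k+1}^{\kappa'}}\le\frac{\bar s\,(1+r/\bar s)}{\bar y^{\kappa'}(1+r/\bar y)^{\kappa'}}\le\frac{\bar s}{\bar y^{\kappa'}}\le\frac{s_k}{y_k^{\kappa'}}.$$
Since $s_{k+1}-\sigma\ge(1-4\eta)D$, the quantity $\log(s_k/y_k^{\kappa'})$ grows by at most $\sigma/((1-4\eta)D)$ in each of these steps. It is at most $O(1)$ at $k=m+1$. By (9), it is at least $\kappa'\Lambda/2-O(1)$ at $k=n$. Therefore
$$n\ge\frac{1-4\eta}{1+\eta}\cdot\frac{D(\kappa'\Lambda-O(1))}{2\delta}.$$
As $\eta$ can be taken arbitrarily small, the proof is complete. □

The next proposition is the source of the improvement over (2). It replaces the contraction rate $\mu\tau$ by nearly $\nu\tau$, at an additional cost that does not depend on $\tau$.

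**Proposition 3.3.** *Let $\nu,\tau>0$, $\theta\in(0,1)$ and $d\ge1$. Suppose that $B+\nu P\ge\nu I$ for an orthogonal projection $P$ of rank at most $d$. Let $U:H\to H$ and an unknown point $z$ satisfy*
$$\|Ux-z\|^2\le\|x-z\|^2-2\tau\langle B(x-z),x-z\rangle,\qquad x\in H. \tag{10}$$
*Given $c_0\in H$ and $r_0>0$ with $\|c_0-z\|\le r_0$, a deterministic procedure finds $c$ with $\|c-z\|\le\theta r_0$ using at most*
$$1+\frac{E+\ell}{1-\eta}\Big(\frac1\omega+\frac{2d^2}{\eta^3}\Big)$$
*evaluations of $U$, where*
$$E=\log\frac{\|B\|}{\mu\theta^2},\qquad\ell=\log\Big(1+\frac\nu\mu\Big),\qquad\omega=\log\big(1+2(1-\eta)\nu\tau\big).$$

**Proof.** We maintain a point $c$, a number $g>0$ and a bounded self-adjoint operator $Q$ such that
$$Q\ge gB,\qquad\langle Q(z-c),z-c\rangle\le1. \tag{11}$$
Start with $c=c_0$, $g=g_0:=1/(\|B\|r_0^2)$ and $Q=g_0B$. Stop as soon as $g\ge g_0e^E$. At that moment (11) gives $\|z-c\|^2\le1/(g\mu)\le\theta^2r_0^2$.

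In each step evaluate $h=c-Uc$ and put $a=(1-\eta)\nu g$. With $y=z-c$, inequality (10) at $x=c$ reads
$$2\langle h,y\rangle+\|h\|^2+2\tau\langle By,y\rangle\le0. \tag{12}$$
There are two cases.

*Contraction step:* $a\langle Q^{-1}h,h\rangle\le\|h\|^2$. Set
$$Q'=Q+2a\tau B,\qquad g'=g+2a\tau=e^\omega g,\qquad c'=c-a(Q')^{-1}h.$$
Clearly $Q'\ge g'B$. By (11), (12) and $Q'\ge Q$,
$$\begin{aligned}\langle Q'(z-c'),z-c'\rangle&=\langle Q'y,y\rangle+2a\langle h,y\rangle+a^2\langle(Q')^{-1}h,h\rangle\\&\le1-a\|h\|^2+a^2\langle Q^{-1}h,h\rangle\le1.\end{aligned}$$

*Cutting step:* $a\langle Q^{-1}h,h\rangle>\|h\|^2$. Put $k=h/\langle Q^{-1}h,h\rangle^{1/2}$ and $\beta=\eta^2/d$, and set
$$\hat Q=Q+\beta\,k\otimes k,\qquad c'=c-\tfrac\beta2\hat Q^{-1}k,\qquad Q'=e^{-\beta^2/4}\hat Q,\qquad g'=e^{-\beta^2/4}g.$$
By (12), $\langle k,y\rangle\le0$. By (11) and $\langle Q^{-1}k,k\rangle=1$, also $\langle k,y\rangle\ge-1$. Thus $\langle k,y\rangle^2+\langle k,y\rangle\le0$, and
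$$\langle\hat Q(z-c'),z-c'\rangle=\langle Qy,y\rangle+\beta\big(\langle k,y\rangle^2+\langle k,y\rangle\big)+\tfrac{\beta^2}4\langle\hat Q^{-1}k,k\rangle\le1+\tfrac{\beta^2}4.$$
So (11) is preserved in this case too.

It remains to show that cutting steps are rare. The ellipsoid in (11) has no volume, so we use a relative determinant:
$$\Psi=\log\det\big(Q^{-1}(Q+g\nu P)\big)=\log\det\big(I+g\nu PQ^{-1}P\big)\ge0.$$
Initially $gQ^{-1}=B^{-1}\le\mu^{-1}I$, so $\Psi\le d\ell$. A contraction step has $g'(Q')^{-1}\le e^\omega gQ^{-1}$, so it raises $\Psi$ by at most $d\omega$.

In a cutting step, the common factor $e^{-\beta^2/4}$ does not affect $\Psi$. Put $K=Q+g\nu P$. Then $K\ge g(B+\nu P)\ge g\nu I$, while the condition defining this case says that $\|k\|^2<a$. Hence $\langle K^{-1}k,k\rangle\le1-\eta$. From the factorization
$$\hat Q^{-1}(\hat Q+g\nu P)=(\hat Q^{-1}Q)\,(Q^{-1}K)\,\big(K^{-1}(K+\beta\,k\otimes k)\big)$$
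we see that $e^\Psi$ is multiplied by
$$\frac{1+\beta\langle K^{-1}k,k\rangle}{1+\beta}\le1-\frac{\beta\eta}{1+\beta}\le e^{-\beta\eta/2}.$$

Suppose that the procedure has not stopped after $n_1$ contraction steps and $n_2$ cutting steps. Since $\Psi\ge0$,
$$n_2\le\frac{2d}{\beta\eta}(\ell+\omega n_1)=\frac{2d^2}{\eta^3}(\ell+\omega n_1). \tag{13}$$
It follows that
$$E>\log\frac g{g_0}=\omega n_1-\frac{\beta^2}4n_2\ge\omega n_1-\frac\eta2(\ell+\omega n_1).$$
Therefore $\ell+\omega n_1\le(E+\ell)/(1-\eta)$. Together with (13), this gives the stated bound. □

We can now determine the cost of the best method.

**Theorem 3.4.** *Let $\dim H=\infty$. As $\delta+\varepsilon\to0$,*
$$N(\delta,\varepsilon)\sim\frac L\lambda\cdot\frac{D\Lambda}{2\delta}.$$

**Proof.** *Upper bound.* With the notation (6), put
$$U=I-(1-\eta)M,\qquad\tau=(1-\eta)^2t.$$
One evaluation of $U$ costs one evaluation of $T$. Let $\Delta=x-y$ and $h=Mx-My$. By Young's inequality,
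$$\|h-t(Fx-Fy)\|^2\ge(1-\eta)\|h\|^2-\frac{t^2L^2}\eta\|\Delta\|^2.$$
For small $\delta$ we have $t\le2\eta^2\mu/L^2$, and Lemma 2.3(i), (ii) then give
$$\langle h,\Delta\rangle\ge\tfrac12\|h-t(Fx-Fy)\|^2+t\langle B\Delta,\Delta\rangle\ge(1-\eta)\big(\tfrac12\|h\|^2+t\langle B\Delta,\Delta\rangle\big).$$
Equivalently,
$$\|Ux-Uy\|^2\le\|\Delta\|^2-2\tau\langle B\Delta,\Delta\rangle.$$
So $U$ is a contraction with coefficient $(1-2\mu\tau)^{1/2}$, and (10) holds with $z=z_t$.

Let $\nu=(1-\eta)\lambda$, and let $P$ be the spectral projection of $B$ for $(-\infty,\nu)$. Then $B+\nu P\ge\nu I$. The rank of $P$ is finite and does not depend on $\delta$ or $\varepsilon$. The method has three stages.

1. Iterate $U$ from $u$ for $O(1/t)$ steps to obtain $y$ with $\|y-z_t\|\le R/2$. Then $r_0:=2\|y-u\|$ lies in $[R,3R]$. If $r_0=0$, return $u$, which equals $z_t$ and is a solution by Proposition 3.1.
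2. Apply Proposition 3.3 with $c_0=u$ to obtain $c$ with $\|c-z_t\|\le3\theta R$.
3. Run $\lceil12/(\mu t)\rceil$ steps of the iteration in Lemma 2.2 from $c$, and return the result $x$.

By Lemma 2.2, $\|x-Ux\|\le\theta\mu tR/2$. Hence $\|Mx\|\le\theta\mu tR$, and $x$ is a $(\delta,\varepsilon)$-solution by Proposition 3.1.

In the second stage $E+\ell=\Lambda+O(1)$ and $1/\omega=1/(2(1-\eta)^4\lambda t)+O(1)$. The total number of evaluations is therefore at most
$$\frac1{(1-\eta)^6}\cdot\frac L\lambda\cdot\frac{D\Lambda}{2\delta}+O\Big(\frac1\delta+\Lambda\Big).$$
The error term is $o(\Lambda/\delta)$ and $\eta$ is arbitrary, which proves the upper bound.

*Lower bound.* Choose a unit vector $v$ with $\big\|Av-\|A\|v\big\|\le\delta$. Let $W$ be the intersection of $v^\perp$ with the spectral subspace of $A$ for $(\gamma_e-\delta,\gamma_e+\delta)$. Then $\dim W=\infty$. Put $V=W\oplus\mathbb Rv$ and
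$$f=\alpha(P_W-v\otimes v),\qquad\varphi(x)=\tfrac12\langle Fx,x\rangle,$$
so that $u=0$. Define on $V$
$$\psi(y+sv)=\tfrac12\big(\lambda\|y\|^2+Ls^2\big),\qquad y\in W,\ s\in\mathbb R.$$
Then $|\varphi(x)-\psi(x)|\le\delta\|x\|^2$ for $x\in V$.

Our mapping $T$ will take values in $V$ and have a fixed point $p$ with $\|p\|\le D$. Any $(\delta,\varepsilon)$-solution $x$ then satisfies $\|x-P_Vx\|\le\delta$. By Lemma 2.4(ii) and (iii), there is a constant $C_0$, independent of $T$ and $p$, such that
$$\psi(P_Vx)\le\psi(p)+C_0(\delta+\varepsilon). \tag{14}$$

Set
$$\sigma=(1+\eta)\delta,\qquad s_*=(1-\eta)D,\qquad\xi=\frac\sigma{Ls_*},\qquad\rho=\frac1{1+\lambda\xi}.$$
Let $e_1,e_2,\dots$ be an orthonormal sequence in $W$, to be chosen later. Define
$$y_*=c\sum_{j\ge1}\rho^je_j,\qquad p=y_*+s_*v,\qquad p^*=\nabla\psi(p)=\lambda y_*+Ls_*v,$$
where the number $c>0$ is determined by $\|y_*\|=\eta D$. Then $\|p\|\le D$.

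Let $Zy=\sum_j\langle y,e_j\rangle e_{j+1}$, and define a nonexpansive mapping of $V$ by
$$T_0(y+sv)=Zy+ce_1+(s+\sigma)v.$$
Since $Zy_*+ce_1=y_*/\rho$, we have $T_0p=p+\xi p^*$. Finally put
$$K=\{w\in V:\psi(w)\le\psi(p)+C_0(\delta+\varepsilon)\},\qquad J=\{w\in V:\langle p^*,w-p\rangle\le0\},$$
$$T=P_JT_0P_K.$$
This mapping is nonexpansive, and $Tp=P_J(p+\xi p^*)=p$. Hence it is admissible. Neither $c$ nor $K$ depends on the choice of $\{e_j\}$.

We claim that, for a suitable $C_2$ and $n=\lfloor(\Lambda-C_2)/(2\lambda\xi)\rfloor$,
$$w\in K\ \text{ and }\ w\perp e_j\ \text{ for all }j>n\quad\Longrightarrow\quad T_0w\in J. \tag{15}$$
Write $w=y+sv$. From $Z^*y_*=\rho y_*$ and $T_0p=p+\xi p^*$ we get
$$\langle p^*,T_0w-p\rangle=\langle p^*,w-p\rangle-\lambda(1-\rho)\langle y_*,y-y_*\rangle+\xi\|p^*\|^2.$$
The last two terms are $O(\delta)$, because $\|w\|=O(1)$ and $1-\rho\le\lambda\xi=O(\delta)$. Moreover,
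$$\|y-y_*\|^2\ge c^2\sum_{j>n}\rho^{2j}=\eta^2D^2\rho^{2n}.$$
As $\psi$ is quadratic,
$$\langle p^*,w-p\rangle=\psi(w)-\psi(p)-\psi(w-p)\le C_0(\delta+\varepsilon)-\tfrac12\lambda\eta^2D^2\rho^{2n}.$$
Since $\rho^{2n}\ge e^{-2n\lambda\xi}\ge e^{C_2}(\delta+\varepsilon)$, a sufficiently large $C_2$ gives (15).

Now take a deterministic method with $n$ queries $x^1,\dots,x^n$ and output $x^{n+1}$, and put $w^k=P_Kx^k$. On receiving $x^k$, where $k\le n$, choose a unit vector $e_k\in W$ orthogonal to $e_1,\dots,e_{k-1}$ and to $w^1,\dots,w^k$. Answer with
$$\sum_{j<k}\langle w^k,e_j\rangle e_{j+1}+ce_1+\big(\langle w^k,v\rangle+\sigma\big)v,$$
which involves only vectors already chosen. After the output, complete the orthonormal sequence by vectors $e_j\in W$, $j>n$, orthogonal to $w^1,\dots,w^{n+1}$.

Then $w^k\perp e_j$ whenever $j\ge k$. The $k$th answer is thus $T_0w^k$, and (15) shows that $Tx^k=T_0w^k$ for all $k\le n+1$. So we have described the actual run of the method on $T$.

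Suppose that $x=x^{n+1}$ were a $(\delta,\varepsilon)$-solution. By (14), $P_Vx\in K$, and so $w^{n+1}=P_Vx$. But then
$$\|Tx-x\|\ge\langle T_0P_Vx-x,v\rangle=\sigma>\delta,$$
a contradiction. Hence
$$N(\delta,\varepsilon)\ge n+1>\frac{1-\eta}{1+\eta}\cdot\frac L\lambda\cdot\frac{D(\Lambda-C_2)}{2\delta}.$$
As $\eta$ is arbitrary, the proof is complete. □

Comparing Theorems 3.2 and 3.4 answers the question of Section 1.

**Corollary 3.5.** *Let $\dim H=\infty$. Then*
$$\lim_{\delta+\varepsilon\to0}\frac{N_{\rm MX}(\delta,\varepsilon)}{N(\delta,\varepsilon)}=\frac{\gamma_e-\gamma\alpha}{\bar\gamma-\gamma\alpha}.$$
*The limit exceeds $1$ if and only if $\bar\gamma$ is an isolated eigenvalue of $A$ of finite multiplicity. In particular, Moudafi's method ($A=I$, $\gamma=1$), started at $u$ with suitable steps, is asymptotically optimal among deterministic methods. Its cost is asymptotic to $\frac{1+\alpha}{1-\alpha}\cdot\frac{D\Lambda}{2\delta}$.*

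When $\alpha=0$, all constant mappings $f$ are equivalent by translation, so the worst case over $f$ disappears. Moreover, both lower bounds used the gap only through the inequality $\varphi(x)\le\varphi(p)+\varepsilon$. We therefore obtain the answer for each individual quadratic objective.

**Corollary 3.6.** *Let $\dim H=\infty$ and $b\in H$, and let $\varphi$ be the objective in (1). Consider the task of finding $x$ with*
$$\|x-Tx\|\le\delta\quad\text{and}\quad\varphi(x)\le\min_{\mathrm{Fix}(T)}\varphi+\varepsilon,$$
*for nonexpansive $T$ with a fixed point within distance $D$ of $A^{-1}b$. As $\delta+\varepsilon\to0$, the least worst-case number of evaluations of $T$ over all deterministic methods is asymptotic to*
$$\frac{\|A\|}{\gamma_e}\cdot\frac D{2\delta}\log\frac1{\delta+\varepsilon}.$$
*In particular, no deterministic method guarantees, uniformly over these mappings, both a residual $O(1/n)$ and an objective excess $o(1)$ after $n$ evaluations.*
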